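\documentclass[11pt, oneside]{article}
\usepackage[a4paper, left=2.5cm, right=2.5cm, top=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rof}{ROF}
\DeclareMathOperator*{\argmin}{arg\,min}
\def\dx{\,\mathrm{d}x}
\def\dt{\,\mathrm{d}t}
\newcommand\BVSN[1]{\lvert #1 \rvert_{BV(\Omega)}}
\numberwithin{equation}{section}

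\title{Selection of Lagrange multipliers by a penalty scheme\\
for non-convex optimization problems in $BV(\Omega)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bfseries Abstract.}
Lagrange multipliers of box constraints in total variation problems are in general not unique.
We determine which one is computed by the scheme of Natemeyer and Wachsmuth with smoothing parameter $\epsilon$ and penalty parameter $\rho$.
If the iterates converge and $\rho\sqrt\epsilon\to\gamma\in[0,\infty]$, then the multipliers and the normalized gradients converge strongly, and a convex problem identifies their limits.
The limiting multiplier solves a denoising problem for $\gamma=0$, satisfies a capillarity equation for $0<\gamma<\infty$, and is of bang-bang type for $\gamma=\infty$.
Apart from two trivial cases, the multipliers converge if and only if $\rho\sqrt\epsilon$ converges in $[0,\infty]$.

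\medskip
{\bfseries Keywords.} Total variation, box constraints, multiplier selection, penalty method, strict complementarity.

\section{Introduction}

Let a bounded Lipschitz domain $\Omega\subset\R^n$, real numbers $u_a<u_b$, and a continuously differentiable functional $f:L^2(\Omega)\to\R$ be given. No convexity of $f$ is required. This paper is about the multipliers of the problem
\begin{equation}\label{P}
\min_{u\in U_{ad}\cap BV(\Omega)} f(u)+\BVSN{u}
\end{equation}
with
\begin{equation}\label{Uad}
U_{ad}=\{u\in L^2(\Omega):\ u_a\le u\le u_b\ \text{ a.e.\ in }\Omega\}.
\end{equation}
Natemeyer and Wachsmuth \cite{NW} proved that the inequality constraints possess multipliers in $L^2(\Omega)$.
They replace $|\nabla u|$ by $\sqrt{\epsilon+|\nabla u|^2}+\epsilon|\nabla u|^2$, penalize the constraints with a parameter $\rho$, and obtain multipliers as weak limits of subsequences for $\epsilon_k\to0$ and $\rho_k\to\infty$.

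The subdifferential of the total variation is large at a function with flat parts, and a solution of \eqref{P} is flat where a constraint is active. So the optimality system does not determine the multipliers, even if $f$ is strongly convex. We ask: \emph{do the multipliers of the scheme converge, and which of the many candidates is their limit?}

Suppose that the iterates $u_k$ converge to $u^*$ in $L^2(\Omega)$, and put $g:=-\nabla f(u^*)$. The answer depends on the single quantity
\[
\gamma_k:=\rho_k\sqrt{\epsilon_k},
\]
and it has three parts.
\begin{enumerate}[label=(\Alph*)]
\item\label{A} If $\gamma_k\to\gamma\in[0,\infty]$, then the fields $\nabla u_k/\sqrt{\epsilon_k+|\nabla u_k|^2}$ and the multipliers converge \emph{strongly} in $L^2$. Their limits $z^*_\gamma$ and $\lambda^*_\gamma=g+\Div z_\gamma^*$ are given by a convex problem that involves only $g$ and $\gamma$, see Theorem \ref{thm:iterates}.

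\item\label{B} There are three regimes. The multiplier $\lambda_0^*$ is the total variation denoising of $g$. For $0<\gamma<\infty$, the multiplier $\lambda^*_\gamma$ satisfies a capillarity equation on the set where it is non-zero, see Lemma \ref{lem:capillary}. The multiplier $\lambda_\infty^*$ is the product of $g$ and a characteristic function.

\item\label{C} Unless $g$ is constant or all multipliers are zero, $\gamma\mapsto\|\lambda_\gamma^*\|_{L^2(\Omega)}$ is strictly increasing. Hence the multipliers converge \emph{if and only if} $(\gamma_k)$ converges in $[0,\infty]$, see Theorem \ref{thm:iff}.
\end{enumerate}
The regime matters if the multiplier is used to detect the active set. If some multiplier is strictly complementary, then so is $\lambda_0^*$. In contrast, $\lambda^*_\infty$ vanishes on a part of positive measure of every non-trivial active set, see Theorem \ref{thm:strict}. The parameters used for the computations in \cite{NW} belong to the regime $\gamma=\infty$.

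The limits can be guessed from duality. Acar and Vogel \cite{AV} showed that smoothing the total variation adds the term $\sqrt\epsilon\int_\Omega\sqrt{1-|z|^2}\dx$ to its dual representation, and a quadratic penalty adds the squared norm of the multiplier with weight $1/(2\rho)$. It is a classical principle that vanishing convex perturbations select a minimizer, see \cite{Attouch} and, for dual paths of penalty methods, \cite{ACH}.
For the scheme at hand, the usual proof of this principle leaves an error of size $\|\nabla f(u_k)-\nabla f(u^*)\|/\sqrt{\epsilon_k}$ and a further error from the $H^1$-term. Our assumptions give no control of either. We avoid both errors by comparing vector fields only on finitely many layers $\{|u_k-c|\le M\sqrt{\epsilon_k}\}$. The main step, Lemma \ref{lem:key}, shows that finitely many layers suffice.

Convergence of the controls under related regularizations was proved in \cite{CK,HM}. For the multipliers and the vector fields, the best result known to us is the weak subsequential convergence in \cite[Theorems 3.15, 3.16]{NW}.
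Several ingredients of our analysis have precedents. Thresholding the solution of the denoising problem of \cite{ROF} solves linear problems with a perimeter term \cite{Chambolle}, and the mere fact that $\lambda_0^*$ is a multiplier is close to this result. Subgradients of minimal norm, and calibrations built from graphs of constant mean curvature, are used in \cite{CDPP}. The use of Lebesgue points in Lemma \ref{lem:key} is akin to the blow-up argument for a fixed calibration in \cite[Theorem 3.7]{CGN}. Sobolev estimates for nonlinear fluxes as in Lemma \ref{lem:local} can be found in \cite{CM,GM}, and they were applied to critical sets in \cite{Lou}.

Section \ref{sec2} describes the set of all multipliers and introduces the selection problems. Section \ref{sec3} contains the proof of \ref{A} and identifies the two extreme regimes. The intermediate regime, statement \ref{C}, and strict complementarity are the subject of Section \ref{sec4}. Section \ref{sec5} gives an example in closed form.

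\section{Preliminaries and Background}\label{sec2}

For $u\in BV(\Omega)$ we write $Du=\nabla u\dx+D^su$ for the Lebesgue decomposition of its derivative, so that $\BVSN{u}=\int_\Omega|\nabla u|\dx+|D^su|(\Omega)$. The perimeter of $E$ in $\Omega$ is $\Per(E):=\BVSN{\chi_E}$. The following facts can be found in \cite[Chapters 2, 3]{AFP}.

\begin{proposition}\label{prop:BV}
\begin{enumerate}[label=(\arabic*)]
\item For $\gamma\ge0$, the functional $u\mapsto\int_\Omega\sqrt{\gamma^2+|\nabla u|^2}\dx+|D^su|(\Omega)$, extended by $+\infty$ outside of $BV(\Omega)$, is lower semicontinuous on $L^1(\Omega)$.
\item Let $u\in BV(\Omega)$. Then $\BVSN{u}=\int_\R\Per(\{u>t\})\dt$, and $\nabla u=0$ a.e.\ on each set $\{u=c\}$. The truncation $u_T:=\proj_{[-T,T]}(u)$ satisfies $\nabla u_T=\chi_{\{|u|<T\}}\nabla u$ and $|D^su_T|\le|D^su|$.
\item Every bounded $u\in BV(\Omega)$ has a bounded extension in $BV(\R^n)$ with $|Du|(\partial\Omega)=0$.
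\item If $B$ is a ball of radius $r$ and $w\in H^1(B)$ vanishes on at least half of $B$, then $\int_B|w|\dx\le c_nr\int_B|\nabla w|\dx$, where $c_n$ depends only on $n$.
\end{enumerate}
\end{proposition}

\paragraph{Notation.}
The norm and inner product of $L^2$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $\|\cdot\|_1$ is the norm of $L^1(\Omega)$. We set $(t)_+:=\max(t,0)$, $1/\infty:=0$, $P:=\proj_{[u_a,u_b]}$, and
\begin{equation}\label{eq:s}
s(t):=\max(u_at,u_bt)=\frac{u_a+u_b}2\,t+\frac{u_b-u_a}2\,|t|.
\end{equation}
For $g\in L^2(\Omega)$, the minimizer of $w\mapsto\frac12\|w-g\|^2+\BVSN{w}$ is called $\rof(g)$. Subdifferentials are taken in $L^2(\Omega)$.

\subsection{Standing assumption}

\begin{assumption}
The following holds in the whole paper.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $\Omega\subset\R^n$, $n\ge1$, is open, bounded, and connected, and has a Lipschitz boundary.
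\item\label{A2} $f:L^2(\Omega)\to\R$ is Fr\'echet differentiable with continuous gradient $\nabla f:L^2(\Omega)\to L^2(\Omega)$.
\item $U_{ad}$ is given by \eqref{Uad} with constants $u_a<u_b$.
\end{enumerate}
\end{assumption}

\subsection{The set of Lagrange multipliers}

Let $Z$ be the set of all $z\in L^\infty(\Omega)^n$ with $|z|\le1$ a.e., $\Div z\in L^2(\Omega)$, and
\begin{equation}\label{eq:Z}
\int_\Omega z\cdot\nabla v\dx=-(\Div z,v)\quad\forall v\in H^1(\Omega).
\end{equation}
In particular, $\int_\Omega\Div z\dx=0$. The next lemma is well known, cf.\ \cite{Anz,BH}. We prove it in order to have it in $L^2(\Omega)$ for every $n$.

\begin{lemma}\label{lem:pairing}
Let $z\in Z$ and $v\in BV(\Omega)\cap L^2(\Omega)$.
\begin{enumerate}[label=(\arabic*)]
\item $-(\Div z,v)\le\int_\Omega z\cdot\nabla v\dx+|D^sv|(\Omega)\le\BVSN{v}$.
\item $\partial(\BVSN{\cdot})(v)=\{-\Div y:\ y\in Z,\ -(\Div y,v)=\BVSN{v}\}$. Moreover, for $g\in L^2(\Omega)$ the element of least $L^2$-norm in $g+\Div Z$ is $\rof(g)$.
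\item If $-(\Div z,v)=\BVSN{v}$, then $\Per(E)=-\int_E\Div z\dx$ for all sets $E=\{v>t\}$ and $E=\{v\ge t\}$, $t\in\R$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) By Proposition \ref{prop:BV}(2) we may assume that $v$ is bounded. Extend $v$ as in Proposition \ref{prop:BV}(3), and insert the mollifications $v*\varrho_j$ into \eqref{eq:Z}. The claim follows because $v*\varrho_j\to v$ in $L^2(\Omega)$, $(\nabla v)*\varrho_j\to\nabla v$ in $L^1$, and $\limsup_j\|(D^sv)*\varrho_j\|_1\le|D^sv|(\bar\Omega)=|D^sv|(\Omega)$.

(2) The set $-\Div Z$ is convex, and it is closed in $L^2(\Omega)$ by weak-star compactness of the unit ball of $L^\infty(\Omega)^n$. By (1) and the definition of the total variation, its support function is $\BVSN{\cdot}$. This gives the first claim. The second is Moreau's decomposition.

(3) The layer cake formula and $\int_\Omega\Div z\dx=0$ give $(\Div z,v)=\int_\R\int_{\{v>t\}}\Div z\dx\dt$. By (1), $-\int_{E}\Div z\dx\le\Per(E)$ for all measurable $E$. The coarea formula now yields equality for $E=\{v>t\}$ and almost all $t$. Each of the remaining sets is a monotone limit of such sets, and $\Per$ is lower semicontinuous.
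\end{proof}

Let $u\in U_{ad}\cap BV(\Omega)$ and $g=-\nabla f(u)$. We call $\lambda\in L^2(\Omega)$ a \emph{multiplier} at $u$ if
\begin{equation}\label{eq:KKT}
g-\lambda\in\partial(\BVSN{\cdot})(u),\qquad \lambda u=s(\lambda)\ \text{ a.e.\ in }\Omega,
\end{equation}
and we call $u$ \emph{stationary} if a multiplier exists. The second condition says that $u=u_b$ on $\{\lambda>0\}$ and $u=u_a$ on $\{\lambda<0\}$. Thus $\lambda^b=(\lambda)_+$ and $\lambda^a=(-\lambda)_+$ are the multipliers of the two constraints in the sense of \cite{NW}.

For an arbitrary $g\in L^2(\Omega)$, we introduce
\[
\lambda[z]:=g+\Div z,\qquad Z(g):=\argmin_{z\in Z}\|\lambda[z]\|_1 .
\]
The integral of $\lambda[z]$ does not depend on $z$. By \eqref{eq:s}, the convex set $Z(g)$ is therefore also the set of minimizers of $\int_\Omega s(\lambda[z])\dx$ over $Z$, and
\begin{equation}\label{eq:mass}
\|(\lambda[y])_+\|_1=\|(\lambda[z])_+\|_1\quad\forall y,z\in Z(g).
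\end{equation}

\begin{lemma}\label{lem:multipliers}
Let $u\in U_{ad}\cap BV(\Omega)$ and $g=-\nabla f(u)$. Then
\begin{equation}\label{eq:duality}
\BVSN{u}-(g,u)\ge-\int_\Omega s(\lambda[z])\dx\quad\forall z\in Z,
\end{equation}
with equality if and only if $\lambda[z]$ is a multiplier at $u$. If $u$ is stationary, its multipliers are exactly the functions $\lambda[z]$ with $z\in Z(g)$.
\end{lemma}
\begin{proof}
Add the inequalities $\BVSN{u}\ge-(\Div z,u)$ and $-(\lambda[z],u)\ge-\int_\Omega s(\lambda[z])\dx$. By Lemma \ref{lem:pairing}(2), their equality cases are the two conditions in \eqref{eq:KKT}, and every multiplier has the form $\lambda[z]$. If equality in \eqref{eq:duality} is attained at all, it is attained exactly by the maximizers of the right-hand side.
\end{proof}

\subsection{The selection problems}

For vectors and vector fields of length at most one we define
\[
\phi(y):=\sqrt{1-|y|^2},\qquad\Phi(z):=\int_\Omega\phi(z)\dx .
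\]
The functional $\Phi$ is concave and continuous in $L^2$, hence weakly upper semicontinuous. Since $\phi+\frac12|\cdot|^2$ is still concave, we have
\begin{equation}\label{eq:concave}
\Phi\Big(\frac{y+z}2\Big)\ge\frac12\Phi(y)+\frac12\Phi(z)+\frac18\|y-z\|^2 .
\end{equation}
For $g\in L^2(\Omega)$ and $\gamma\in(0,\infty]$, the selection problem is
\begin{equation}\label{Dg}\tag{$D_\gamma$}
\min\ \frac1{2\gamma}\|\lambda[z]\|^2-\Phi(z)\quad\text{s.t. } z\in Z(g).
\end{equation}
For $\gamma=0$ it is
\begin{equation}\label{D0}\tag{$D_0$}
\min\ -\Phi(z)\quad\text{s.t. } z\in Z,\ \lambda[z]=\rof(g).
\end{equation}
By \eqref{eq:concave}, each of these problems has at most one solution. We denote it by $z_\gamma^*$ and put $\lambda_\gamma^*:=\lambda[z^*_\gamma]$. Existence will follow from the convergence analysis, see Corollary \ref{cor:cont}.

\section{Convergence of the regularization scheme}\label{sec3}

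We study a slightly more general version of \cite[Algorithm 3.3]{NW}, with an independent weight for the $H^1$-term and with inexact solves. Let ${\max}_\rho(t)$ equal $\frac\rho2(t+\frac1{2\rho})^2$ for $|t|\le\frac1{2\rho}$ and $(t)_+$ otherwise. Then
\begin{equation}\label{eq:max}
0\le{\max}_\rho(t)-(t)_+\le\frac1{2\rho}\quad\forall t\in\R.
\end{equation}

\begin{algorithm}\label{alg}
Take positive parameters $\epsilon_k\to0$, $\delta_k\to0$, $\rho_k\to\infty$, and set
\[
\psi_k(p):=\sqrt{\epsilon_k+|p|^2}+\frac{\delta_k}2|p|^2.
\]
For each $k$, find $u_k\in H^1(\Omega)$ such that
\begin{equation}\label{eq:alg}
\int_\Omega\psi_k'(\nabla u_k)\cdot\nabla v\dx+(\nabla f(u_k)-\lambda_k^a+\lambda^b_k,v)=(e_k,v)\quad\forall v\in H^1(\Omega),
\end{equation}
where $\lambda^a_k:={\max}_{\rho_k}(\rho_k(u_a-u_k))$, $\lambda^b_k:={\max}_{\rho_k}(\rho_k(u_k-u_b))$, and the errors satisfy $\|e_k\|\to0$.
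\end{algorithm}

The method of \cite{NW} is the case $\delta_k=2\epsilon_k$, $e_k=0$. With $u_k$ we associate
\[
\mu_k:=\frac{\nabla u_k}{\sqrt{\epsilon_k+|\nabla u_k|^2}},\qquad
m_k:=\psi_k'(\nabla u_k)=\mu_k+\delta_k\nabla u_k,\qquad
\lambda_k:=\rho_k(u_k-Pu_k),
\]
and the set $O_k:=\{\lambda_k\ne0\}$ on which the constraints are violated. Moving all other terms of \eqref{eq:alg} to the right-hand side, we arrive at an equation of the form
\begin{equation}\label{E}
\int_\Omega m_k\cdot\nabla v\dx+(\lambda_k,v)=(g_k,v)\quad\forall v\in H^1(\Omega).
\end{equation}
In Sections \ref{sec:apriori} and \ref{sec:prelim}, $(u_k)\subset H^1(\Omega)$ is any sequence of solutions of \eqref{E} with positive parameters and data such that
\begin{equation}\label{H}
\epsilon_k\to0,\quad\delta_k\to0,\quad\rho_k\to\infty,\quad
\gamma_k=\rho_k\sqrt{\epsilon_k}\to\gamma\in[0,\infty],\quad g_k\to g\ \text{in }L^2(\Omega).
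\end{equation}

The link between the scheme and $\Phi$ is the Cauchy--Schwarz inequality in $\R^{n+1}$. For $\tau>0$, $p\in\R^n$, and $|y|\le1$, it reads
\begin{equation}\label{eq:CS}
y\cdot p+\tau\phi(y)\le\sqrt{\tau^2+|p|^2},\quad\text{with equality if and only if } y=\frac p{\sqrt{\tau^2+|p|^2}}.
\end{equation}
With $\tau=\sqrt{\epsilon_k}$ and $p=\nabla u_k$, we obtain the pointwise relations
\begin{align}
\mu_k\cdot\nabla u_k&=\sqrt{\epsilon_k+|\nabla u_k|^2}-\sqrt{\epsilon_k}\,\phi(\mu_k)\ge|\nabla u_k|-\sqrt{\epsilon_k},\label{eq:P1}\\
(\mu_k-y)\cdot\nabla u_k&\ge\sqrt{\epsilon_k}\,\big(\phi(y)-\phi(\mu_k)\big)\qquad\text{for }|y|\le1.\label{eq:P2}
\end{align}

\subsection{A-priori bounds}\label{sec:apriori}

The first test function is the one used in \cite[Lemma 3.5]{NW}.

\begin{lemma}\label{lem:bounds}
We have
\begin{equation}\label{eq:energy}
\gamma_k\int_{O_k}|\mu_k|^2\dx\le\int_\Omega\mu_k\cdot\nabla\lambda_k\dx\le(g_k-\lambda_k,\lambda_k).
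\end{equation}
Moreover, $\|\lambda_k\|\le\|g_k\|$ and $\|m_k-\mu_k\|\to0$.
\end{lemma}
\begin{proof}
Test \eqref{E} with $\lambda_k$, and use $\nabla\lambda_k=\rho_k\chi_{O_k}\nabla u_k$ and $\mu_k\cdot\nabla u_k\ge\sqrt{\epsilon_k}|\mu_k|^2$. This proves \eqref{eq:energy} and the bound on $\lambda_k$. Hence $u_k=Pu_k+\lambda_k/\rho_k$ is bounded in $L^2(\Omega)$. Testing with $u_k$ gives $\delta_k\|\nabla u_k\|^2\le C$, so $\|m_k-\mu_k\|^2\le C\delta_k$.
\end{proof}

Next, we compare $\mu_k$ with a fixed field $y\in Z$. We abbreviate
\[
r_k[y]:=g_k-g+\lambda[y]-\lambda_k .
\]

\begin{lemma}\label{lem:compare}
Let $y\in Z$, and let $J\subset\R$ be a finite union of compact intervals. Then
\begin{align}
\int_\Omega s(\lambda_k)\dx&\le\int_\Omega s(\lambda[y])\dx+(g_k-g,Pu_k)+\sqrt{\epsilon_k}\,|\Omega|,\label{eq:C1}\\
\gamma_k\int_{O_k}\phi(y)-\phi(\mu_k)\dx&\le\frac12\|\lambda[y]\|^2-\frac12\|\lambda_k\|^2+(g_k-g,\lambda_k),\label{eq:C2}\\
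\int_{\{u_k\in J\}}(\mu_k-y)\cdot\nabla u_k\dx&\le\int_J\int_{\{u_k>t\}}r_k[y]\dx\dt.\label{eq:C3}
\end{align}
\end{lemma}
\begin{proof}
Let $\theta:\R\to\R$ be continuous, non-decreasing, and affine on each of finitely many intervals covering $\R$. Subtract \eqref{eq:Z} for $y$ from \eqref{E}, and take $v=\theta(u_k)$. Since $\delta_k\nabla u_k\cdot\nabla\theta(u_k)\ge0$, we find
\[
\int_\Omega(\mu_k-y)\cdot\nabla\theta(u_k)\dx\le(r_k[y],\theta(u_k)).
\]
For $\theta=P$, the left-hand side is at least $-\sqrt{\epsilon_k}|\Omega|$ by \eqref{eq:P2}. Together with $\lambda_kPu_k=s(\lambda_k)$ and $\lambda[y]Pu_k\le s(\lambda[y])$, this gives \eqref{eq:C1}.
For $\theta(t)=\rho_k(t-Pt)$, we get \eqref{eq:C2} from \eqref{eq:P2} and Young's inequality.
For $\theta(t)=|J\cap(-\infty,t)|$, we have $\nabla\theta(u_k)=\chi_{\{u_k\in J\}}\nabla u_k$ and $\theta(u_k)=\int_J\chi_{\{u_k>t\}}\dt$, which gives \eqref{eq:C3}.
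\end{proof}

\begin{corollary}\label{cor:weak}
Every subsequence has a further subsequence along which $\mu_k\rightharpoonup z$ and $\lambda_k\rightharpoonup\lambda[z]$ in $L^2$ for some $z\in Z(g)$.
\end{corollary}
\begin{proof}
By Lemma \ref{lem:bounds}, we can extract weak limits $z$ and $\lambda$ and pass to the limit in \eqref{E}. This shows $z\in Z$ and $\lambda=\lambda[z]$. Since $s$ is convex, \eqref{eq:C1} implies $\int_\Omega s(\lambda[z])\dx\le\int_\Omega s(\lambda[y])\dx$ for all $y\in Z$.
\end{proof}

\subsection{Preliminary convergence results}\label{sec:prelim}

To compare $\Phi(y)$ with $\Phi(\mu_k)$ by means of \eqref{eq:P2} and \eqref{eq:C3}, we have to divide by $\sqrt{\epsilon_k}$. We can afford this if $|J|=O(\sqrt{\epsilon_k})$. The following proof shows that a set $J$ of this size contains most of the values that $u_k$ takes on $\{|y|<1\}$. On $\{|y|=1\}$ there is nothing to prove, because $\phi(y)=0$ there.

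\begin{lemma}\label{lem:key}
Let $y\in Z$, and let $I=[u_a,u_b]$ or $I=\R$. Suppose that there are numbers $0\le\omega_k\to0$ with
\begin{equation}\label{eq:omega}
\int_{\{u_k>t\}}r_k[y]\dx\le\omega_k\quad\forall t\in I.
\end{equation}
Then
\[
\limsup_{k\to\infty}\int_{\{u_k\in I\}}\phi(y)-\phi(\mu_k)\dx\le0 .
\]
\end{lemma}
\begin{proof}
Fix $\eta>0$, and set $G:=\{|y|<1\}$ and $\hat u_k:=\proj_I(u_k)$.

\emph{Step 1: Choice of balls.}
If $x_0\in G$ is a Lebesgue point of $y$ and of $\Div y$, then
\[
\int_{B_{2r}(x_0)}|\Div y|+r^{-1}|y-y(x_0)|\dx=o(r^{n-1})\quad\text{for }r\to0 .
\]
By Vitali's covering theorem, there are finitely many disjoint balls $B_j=B_{R_j}(x_j)$, $j=1,\dots,N$, with $x_j\in G$, $B_{2R_j}(x_j)\Subset\Omega$, and $|G\setminus\bigcup_jB_j|\le\eta$, such that $y_j:=y(x_j)$ satisfies
\begin{equation}\label{eq:balls}
\int_{B_{2R_j}(x_j)}|\Div y|+R_j^{-1}|y-y_j|\dx\le\beta_j:=\eta\,(1-|y_j|)R_j^{n-1}.
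\end{equation}
The balls do not depend on $k$. Fix $M>0$ with $|\Omega|/M\le\beta_j$ for all $j$. From now on, $k$ is so large that $\omega_k\le\beta_j$ for all $j$. We put $d_k:=M\sqrt{\epsilon_k}$.

\emph{Step 2: Truncations of height $d_k$ are nearly constant on each ball.}
For $c\in\R$, let
\[
w_c:=d_k^{-1}\big(\proj_{[c,c+d_k]}(\hat u_k)-c\big),\qquad J:=I\cap[c,c+d_k].
\]
Then $0\le w_c\le1$ and $\nabla w_c=d_k^{-1}\chi_{\{u_k\in J\}}\nabla u_k$. From \eqref{eq:P1}, \eqref{eq:C3}, and \eqref{eq:omega} we get
\begin{equation}\label{eq:defect}
\int_\Omega|\nabla w_c|-y\cdot\nabla w_c\dx
\le\frac1{d_k}\int_{\{u_k\in J\}}(\mu_k-y)\cdot\nabla u_k+\sqrt{\epsilon_k}\dx
\le\omega_k+\frac{|\Omega|}M\le2\beta_j .
\end{equation}
The integrand on the left is non-negative. Let $\zeta$ be a cut-off function with $\chi_{B_j}\le\zeta\le\chi_{B_{2R_j}(x_j)}$ and Lipschitz constant $1/R_j$. By \eqref{eq:Z} with $v=\zeta w_c$ and by \eqref{eq:balls},
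\[
\int_\Omega\zeta\,(y-y_j)\cdot\nabla w_c\dx=-\int_\Omega w_c\big(\zeta\Div y+(y-y_j)\cdot\nabla\zeta\big)\dx\le\beta_j .
\]
In combination with \eqref{eq:defect}, this yields
\[
(1-|y_j|)\int_{B_j}|\nabla w_c|\dx\le\int_\Omega\zeta\,(|\nabla w_c|-y_j\cdot\nabla w_c)\dx\le3\beta_j .
\]
Hence $\int_{B_j}|\nabla w_c|\dx\le3\eta R_j^{n-1}$ for every $c\in\R$.

Let $c_{k,j}$ be a median of $\hat u_k$ on $B_j$. Each of the functions $w_{c_{k,j}}$ and $1-w_{c_{k,j}-d_k}$ vanishes on at least half of $B_j$, and one of them equals $1$ wherever $|\hat u_k-c_{k,j}|>d_k$. Proposition \ref{prop:BV}(4) gives
\begin{equation}\label{eq:conc}
\big|B_j\cap\{|\hat u_k-c_{k,j}|>d_k\}\big|\le6c_n\eta R_j^n=C\eta|B_j|,
\end{equation}
where $C$ depends only on $n$.

\emph{Step 3: Conclusion.}
The set $J_k:=I\cap\bigcup_j[c_{k,j}-d_k,c_{k,j}+d_k]$ has measure at most $2NM\sqrt{\epsilon_k}$. By \eqref{eq:P2}, \eqref{eq:C3}, and \eqref{eq:omega},
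\[
\int_{\{u_k\in J_k\}}\phi(y)-\phi(\mu_k)\dx\le2NM\omega_k\to0 .
\]
On $\{u_k\in I\setminus J_k\}$ we have $\hat u_k=u_k$. Using $\phi(y)-\phi(\mu_k)\le\chi_G$ and \eqref{eq:conc}, we find
\[
\int_{\{u_k\in I\setminus J_k\}}\phi(y)-\phi(\mu_k)\dx\le\eta+C\eta|\Omega| .
\]
Since $\eta$ was arbitrary, the lemma is proved.
\end{proof}

The second lemma is a locality property of limit fields. It uses that $m_k$ is a function of a gradient.

\begin{lemma}\label{lem:local}
Suppose $\mu_k\to z$ in $L^2(\Omega)^n$. Then $\Div z=0$ a.e.\ on $\{z=0\}$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:bounds}, $m_k\to z$ in $L^2$, and $\Div m_k=\lambda_k-g_k\rightharpoonup\Div z$ in $L^2$. For fixed $k$, the Hessian $\psi_k''$ is bounded and uniformly positive definite. Interior regularity \cite[Section 8.3.1]{Evans} gives $u_k\in H^2_{loc}(\Omega)$, so $m_k\in H^1_{loc}(\Omega)^n$ and
\[
Dm_k=\psi_k''(\nabla u_k)D^2u_k,\qquad
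\psi_k''(\nabla u_k)=\frac{\mathrm{Id}-\mu_k\otimes\mu_k}{\sqrt{\epsilon_k+|\nabla u_k|^2}}+\delta_k\mathrm{Id}.
\]
The eigenvalues $\alpha_i>0$ of the last matrix satisfy $\alpha_j\ge(1-|\mu_k|^2)\alpha_i$ for all $i,j$. If $h_{ij}$ are the entries of $D^2u_k$ in a corresponding orthonormal eigenbasis, then
\[
\tr\big((Dm_k)^2\big)=\sum_{i,j}\alpha_i\alpha_jh_{ij}^2\ge(1-|\mu_k|^2)\sum_{i,j}\alpha_i^2h_{ij}^2=(1-|\mu_k|^2)|Dm_k|^2 .
\]
For $\zeta\in C_c^\infty(\Omega)$ and smooth $m$, integration by parts shows
\[
\int_\Omega\zeta\tr\big((Dm)^2\big)\dx=\int_\Omega\zeta(\Div m)^2+2(m\cdot\nabla\zeta)\Div m+m\cdot D^2\zeta\,m\dx .
\]
By density, this identity holds for $m=m_k$, and then its right-hand side is bounded in $k$. Since $|\mu_k|\le|m_k|$, it follows that $\chi_{\{|m_k|\le1/2\}}Dm_k$ is bounded in $L^2_{loc}$.

Take $T\in C_c^\infty(B_{1/2}(0);\R^n)$ with $T(p)=p$ for $|p|\le\frac14$. Then $T(m_k)$ is bounded in $H^1_{loc}$, and therefore $T(m_k)\rightharpoonup T(z)$ in $H^1_{loc}$. Let $S\subset\{z=0\}$ be measurable with $S\Subset\Omega$. The functions $\Div m_k$ and $\Div T(m_k)$ are bounded in $L^2(S)$. They agree a.e.\ on $S$ outside of $S\cap\{|m_k|\ge\frac14\}$, and the measure of this set tends to zero. Thus
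\[
\int_S\Div z\dx=\lim_{k\to\infty}\int_S\Div T(m_k)\dx=\int_S\Div T(z)\dx=0,
\]
because the derivative of the Sobolev function $T(z)$ vanishes a.e.\ on its zero set. As $S$ was arbitrary, the claim follows.
\end{proof}

\begin{theorem}\label{thm:main}
Let $u_k$ solve \eqref{E}, and assume \eqref{H}. Then $(D_\gamma)$ has a unique solution $z_\gamma^*$. It belongs to $Z(g)$, and
\[
\mu_k\to z^*_\gamma\ \text{ in }L^2(\Omega)^n,\qquad\lambda_k\to\lambda_\gamma^*\ \text{ in }L^2(\Omega).
\]
Furthermore, $\lambda_\gamma^*=g$ a.e.\ on $\{z_\gamma^*=0\}$. If $\gamma=\infty$, then $\lambda^*_\infty=g\,\chi_{\{z^*_\infty=0\}}$.
\end{theorem}
\begin{proof}
Consider a subsequence as in Corollary \ref{cor:weak}, with weak limits $z\in Z(g)$ and $\lambda=\lambda[z]$. We show that $z$ solves $(D_\gamma)$ and that the convergence is strong. Since $(D_\gamma)$ has at most one solution, the whole sequence then converges.
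Note that $\Phi(\mu_k)\to\Phi(z)$ implies $\mu_k\to z$ in $L^2$. This follows from \eqref{eq:concave} and $\limsup_k\Phi(\frac12(\mu_k+z))\le\Phi(z)$.

\emph{Step 1: The case $\gamma=0$.}
The left-hand side of \eqref{eq:C2} tends to zero. Therefore
\[
\|\lambda\|\le\liminf_{k\to\infty}\|\lambda_k\|\le\limsup_{k\to\infty}\|\lambda_k\|\le\|\lambda[y]\|\quad\forall y\in Z .
\]
By Lemma \ref{lem:pairing}(2), $\lambda=\rof(g)$, and the choice $y=z$ shows $\lambda_k\to\lambda$ in $L^2(\Omega)$.
Now let $y$ be feasible for \eqref{D0}. Then $\omega_k:=\|r_k[y]\|_1\to0$, and Lemma \ref{lem:key} with $I=\R$ gives
\[
\Phi(y)\le\liminf_{k\to\infty}\Phi(\mu_k)\le\limsup_{k\to\infty}\Phi(\mu_k)\le\Phi(z).
\]
So $z$ solves \eqref{D0}. The choice $y=z$ shows $\Phi(\mu_k)\to\Phi(z)$.

\emph{Step 2: The case $0<\gamma\le\infty$.}
Let $y\in Z(g)$ and $t\in[u_a,u_b]$. The set $\{u_k>t\}$ contains $\{\lambda_k>0\}$ and does not meet $\{\lambda_k<0\}$. Hence
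\[
\int_{\{u_k>t\}}r_k[y]\dx\le\omega_k:=\|g_k-g\|_1+\big(\|(\lambda[y])_+\|_1-\|(\lambda_k)_+\|_1\big)_+ .
\]
By \eqref{eq:mass} and weak lower semicontinuity, $\|(\lambda[y])_+\|_1=\|(\lambda)_+\|_1\le\liminf_k\|(\lambda_k)_+\|_1$. Thus $\omega_k\to0$, and Lemma \ref{lem:key} applies with $I=[u_a,u_b]$, for which $\{u_k\in I\}=\Omega\setminus O_k$. We add its conclusion to \eqref{eq:C2} divided by $\gamma_k$. Since $1/\gamma_k\to1/\gamma<\infty$ and $(\lambda_k)$ is bounded, the result is
\[
\limsup_{k\to\infty}\Big(\frac1{2\gamma}\|\lambda_k\|^2-\Phi(\mu_k)\Big)\le\frac1{2\gamma}\|\lambda[y]\|^2-\Phi(y).
\]
Both terms on the left are weakly lower semicontinuous, so $z$ solves \eqref{Dg}. Taking $y=z$, we see that each of the two terms converges to its value at the limit. This proves $\mu_k\to z$ and, if $\gamma<\infty$, also $\lambda_k\to\lambda$.

\emph{Step 3: The set $\{z=0\}$ and the case $\gamma=\infty$.}
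For every $\gamma$, Lemma \ref{lem:local} now shows $\lambda=g$ a.e.\ on $\{z=0\}$. Let $\gamma=\infty$. By \eqref{eq:energy}, $\int_{O_k}|\mu_k|^2\dx\to0$, so $\lambda_k\mu_k\to0$ in $L^1$. On the other hand, $\lambda_k\mu_k\rightharpoonup\lambda z$ in $L^1$, as $\mu_k$ converges strongly. Hence $\lambda z=0$, and $\lambda=g\chi_{\{z=0\}}$. Using \eqref{eq:energy} once more, we obtain
\[
\|\lambda_k\|^2\le(g_k,\lambda_k)\to(g,\lambda)=\|\lambda\|^2,
\]
which gives $\lambda_k\to\lambda$ in $L^2(\Omega)$.
\end{proof}

\begin{corollary}\label{cor:cont}
For all $g\in L^2(\Omega)$ and $\gamma\in[0,\infty]$ there are solutions of \eqref{E} such that \eqref{H} holds. In particular, $(D_\gamma)$ is always solvable. The map $(g,\gamma)\mapsto(z^*_\gamma,\lambda^*_\gamma)$ is continuous from $L^2(\Omega)\times[0,\infty]$ to $L^2(\Omega)^n\times L^2(\Omega)$.
\end{corollary}
\begin{proof}
Choose parameters as in \eqref{H} and $g_k=g$. Then \eqref{E} is the Euler equation of the functional $\int_\Omega\psi_k(\nabla u)\dx+\frac{\rho_k}2\|u-Pu\|^2-(g,u)$, which is convex, continuous, and coercive on $H^1(\Omega)$. So solutions exist, and Theorem \ref{thm:main} applies.

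Let $(g^j,\gamma^j)\to(g,\gamma)$. By the first part, for each $j$ there is a solution of \eqref{E} with right-hand side $g^j$ and with $\epsilon$, $\delta$, $1/\rho$, $|\arctan(\rho\sqrt\epsilon)-\arctan\gamma^j|$ all at most $1/j$, whose pair $(\mu,\lambda)$ has distance at most $1/j$ from the pair selected for $(g^j,\gamma^j)$. These solutions form a sequence that satisfies \eqref{H}, and Theorem \ref{thm:main} gives the continuity.
\end{proof}

\subsection{Convergence of iterates}

We return to Algorithm \ref{alg}. The next theorem also applies to subsequences. For the method of \cite{NW}, subsequences that satisfy its hypotheses exist whenever $(\nabla f(u_k))$ is bounded in $L^2(\Omega)$ \cite[Theorem 3.15]{NW}, which is the case if $\nabla f$ is globally Lipschitz continuous \cite[Lemma 3.13]{NW}.

\begin{theorem}\label{thm:iterates}
Let $(u_k)$ be generated by Algorithm \ref{alg}. Suppose $u_k\to u^*$ in $L^2(\Omega)$ and $\rho_k\sqrt{\epsilon_k}\to\gamma\in[0,\infty]$. Let $z_\gamma^*$ solve $(D_\gamma)$ for $g=-\nabla f(u^*)$. Then $u^*$ is stationary, $\lambda^*_\gamma=g+\Div z_\gamma^*$ is a multiplier at $u^*$, and
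\[
\mu_k\to z_\gamma^*,\qquad\lambda_k^a\to(-\lambda_\gamma^*)_+,\qquad\lambda_k^b\to(\lambda^*_\gamma)_+\qquad\text{strongly in }L^2 .
\]
In the extreme regimes, the multiplier is
\[
\lambda_0^*=\rof(-\nabla f(u^*)),\qquad\lambda_\infty^*=-\nabla f(u^*)\,\chi_{\{z_\infty^*=0\}}.
\]
\end{theorem}
\begin{proof}
The iterates solve \eqref{E} with $g_k:=-\nabla f(u_k)+e_k+\lambda_k+\lambda^a_k-\lambda^b_k$. By \eqref{eq:max}, $\lambda_k^b-(\lambda_k)_+$ and $\lambda_k^a-(-\lambda_k)_+$ tend to zero uniformly. With \ref{A2} we get $g_k\to g$, and Theorem \ref{thm:main} yields the limits and the two formulas.
Since $Pu_k=u_k-\lambda_k/\rho_k\to u^*$, we have $u^*\in U_{ad}$. Testing \eqref{E} with $Pu_k$ and using \eqref{eq:P1} gives
\[
\BVSN{Pu_k}-\sqrt{\epsilon_k}\,|\Omega|\le(g_k,Pu_k)-\int_\Omega s(\lambda_k)\dx .
\]
In the limit we find $u^*\in BV(\Omega)$ and equality in \eqref{eq:duality} for $z=z_\gamma^*$. By Lemma \ref{lem:multipliers}, $\lambda^*_\gamma$ is a multiplier.
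\end{proof}

The stopping rule in \cite[Section 5]{NW} is based on the residuals
\begin{align*}
R_k^\epsilon&=\int_\Omega|\nabla u_k|-\mu_k\cdot\nabla u_k\dx,\\
R^\rho_k&=\|(u_a-u_k)_+\|+\|(u_k-u_b)_+\|+(\lambda_k^a,u_a-u_k)+(\lambda^b_k,u_k-u_b),
\end{align*}
for which the orders $\sqrt{\epsilon_k}$ and $1/\rho_k$ were observed. Strong convergence identifies the leading terms.

\begin{corollary}
In the situation of Theorem \ref{thm:iterates}, with $z=z_\gamma^*$ and $\lambda=\lambda_\gamma^*$,
\[
\frac{R_k^\epsilon}{\sqrt{\epsilon_k}}\to\int_\Omega|z|\sqrt{\frac{1-|z|}{1+|z|}}\dx,\qquad
\rho_kR_k^\rho\to\|(\lambda)_+\|+\|(-\lambda)_+\|+\|\lambda\|^2 .
\]
\end{corollary}
\begin{proof}
The integrand of $R_k^\epsilon$ is $|\nabla u_k|(1-|\mu_k|)$, and $|\nabla u_k|=\sqrt{\epsilon_k}|\mu_k|/\phi(\mu_k)$. For the second limit, use $|t\,{\max}_\rho(t)-(t)_+^2|\le\rho^{-2}$.
\end{proof}

\section{Structure of the selected multipliers}\label{sec4}

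\subsection{Dependence on the parameter ratio}

It remains to show that different values of $\gamma$ really lead to different multipliers. For this we need the equation in the intermediate regime. The following lemma is a $BV$-formulation of the capillarity equation
\[
\lambda-\Div\frac{\nabla\lambda}{\sqrt{\gamma^2+|\nabla\lambda|^2}}=g\quad\text{on }\{\lambda\ne0\}.
\]

\begin{lemma}\label{lem:capillary}
Let $g\in L^2(\Omega)$, $0<\gamma<\infty$, $z=z^*_\gamma$, and $\lambda=\lambda^*_\gamma$. Then $\lambda\in BV(\Omega)$,
\begin{equation}\label{eq:cap1}
z=\frac{\nabla\lambda}{\sqrt{\gamma^2+|\nabla\lambda|^2}}\quad\text{a.e.\ on }O:=\{\lambda\ne0\},
\end{equation}
and
\begin{equation}\label{eq:cap2}
-(\Div z,\lambda)=\int_\Omega z\cdot\nabla\lambda\dx+|D^s\lambda|(\Omega).
\end{equation}
\end{lemma}
\begin{proof}
Take a sequence as in Corollary \ref{cor:cont}. By Theorem \ref{thm:main}, we may assume that $\mu_k\to z$ and $\lambda_k\to\lambda$ in $L^2$ and almost everywhere. Then $\liminf_k\chi_{O_k}\ge\chi_O$ a.e. On $O_k$, \eqref{eq:P1} gives $\mu_k\cdot\nabla\lambda_k=\sqrt{\gamma_k^2+|\nabla\lambda_k|^2}-\gamma_k\phi(\mu_k)$, while $\nabla\lambda_k=0$ a.e.\ outside of $O_k$. So \eqref{eq:energy} implies
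\[
\int_\Omega\sqrt{\gamma_k^2+|\nabla\lambda_k|^2}-\gamma_k\dx+\gamma_k\int_{O_k}1-\phi(\mu_k)\dx\le(g_k-\lambda_k,\lambda_k).
\]
Replacing $\gamma_k$ by $\gamma$ changes the left-hand side by at most $3|\gamma_k-\gamma||\Omega|$. We apply Proposition \ref{prop:BV}(1) to the first integral and Fatou's lemma to the second. This shows $\lambda\in BV(\Omega)$ and, since $\nabla\lambda=0$ a.e.\ outside of $O$, the first inequality in
\[
\int_O\sqrt{\gamma^2+|\nabla\lambda|^2}-\gamma\phi(z)\dx+|D^s\lambda|(\Omega)
\le-(\Div z,\lambda)\le\int_Oz\cdot\nabla\lambda\dx+|D^s\lambda|(\Omega).
\]
The second inequality is Lemma \ref{lem:pairing}(1). By \eqref{eq:CS}, the last expression does not exceed the first. So equality holds throughout, and the equality case of \eqref{eq:CS} gives \eqref{eq:cap1}.
\end{proof}

\begin{theorem}\label{thm:mono}
Suppose that $g\in L^2(\Omega)$ is not constant and that $g\notin-\Div Z$. Then $\gamma\mapsto\|\lambda_\gamma^*\|$ is strictly increasing on $[0,\infty]$.
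\end{theorem}
\begin{proof}
Let $0<\gamma<\gamma'\le\infty$. Optimality of $z^*_\gamma$ and $z^*_{\gamma'}$ gives
\begin{equation}\label{eq:exchange}
\frac1{2\gamma'}\big(\|\lambda^*_{\gamma'}\|^2-\|\lambda^*_\gamma\|^2\big)\le\Phi(z^*_{\gamma'})-\Phi(z^*_\gamma)\le\frac1{2\gamma}\big(\|\lambda^*_{\gamma'}\|^2-\|\lambda^*_\gamma\|^2\big).
\end{equation}
Hence $\|\lambda^*_\gamma\|\le\|\lambda^*_{\gamma'}\|$. By Lemma \ref{lem:pairing}(2), this also holds for $\gamma=0$.

If the monotonicity is not strict, the norm is constant on an interval. Then there are $0<\gamma<\gamma'<\infty$ with $\|\lambda^*_\gamma\|=\|\lambda^*_{\gamma'}\|$. By \eqref{eq:exchange}, $\Phi(z_\gamma^*)=\Phi(z^*_{\gamma'})$, so $z^*_{\gamma'}$ solves \eqref{Dg}. By uniqueness, $z^*_\gamma=z^*_{\gamma'}=:z$. Put $\lambda:=\lambda[z]$ and $O:=\{\lambda\ne0\}$.

Now \eqref{eq:cap1} holds with both $\gamma$ and $\gamma'$. This forces $\nabla\lambda=0$ and $z=0$ a.e.\ on $O$. In particular, $\nabla\lambda=0$ a.e.\ in $\Omega$. By Theorem \ref{thm:main}, $\Div z=\lambda-g=0$ a.e.\ on $O$. Thus $(\Div z,\lambda)=0$, and \eqref{eq:cap2} shows $D^s\lambda=0$. Since $\Omega$ is connected, $\lambda$ is constant. The constant is not zero, because $g\notin-\Div Z$. So $O=\Omega$, and $g=\lambda$ is constant, which is a contradiction.
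\end{proof}

Both exceptions are necessary. If $g\in-\Div Z$, then $\lambda[z]=0$ for all $z\in Z(g)$. If $g$ is constant, then $z^*_\gamma=0$ and $\lambda_\gamma^*=g$ for all $\gamma$. In every other case, the selected multipliers form a continuous arc without self-intersections.

\begin{theorem}\label{thm:iff}
Let $(u_k)$ be generated by Algorithm \ref{alg} with $u_k\to u^*$ in $L^2(\Omega)$. Suppose that $\nabla f(u^*)$ is not constant and that $0$ is not a multiplier at $u^*$. Then each of the following properties implies the other two:
\begin{enumerate}[label=(\arabic*)]
\item $(\rho_k\sqrt{\epsilon_k})$ converges in $[0,\infty]$,
\item $(\lambda^a_k)$ and $(\lambda^b_k)$ converge strongly in $L^2(\Omega)$,
\item $(\lambda^a_k)$ and $(\lambda^b_k)$ converge weakly in $L^2(\Omega)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) $\Rightarrow$ (2) is Theorem \ref{thm:iterates}, and (2) $\Rightarrow$ (3) is trivial. Assume (3), and let $\gamma,\gamma'$ be accumulation points of $(\gamma_k)$ in the compact space $[0,\infty]$. Theorem \ref{thm:iterates}, applied to subsequences, shows that $u^*$ is stationary and that $\lambda^*_\gamma=\lambda^*_{\gamma'}$. Since $0$ is not a multiplier, Lemma \ref{lem:multipliers} gives $g=-\nabla f(u^*)\notin-\Div Z$. Hence $\gamma=\gamma'$ by Theorem \ref{thm:mono}.
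\end{proof}

\subsection{Strict complementarity}

A multiplier at $u^*$ is \emph{strictly complementary} if it is non-zero a.e.\ on the active sets $\{u^*=u_a\}$ and $\{u^*=u_b\}$. The two ends of the arc behave in opposite ways.

\begin{theorem}\label{thm:strict}
Let $u^*$ be stationary and $g=-\nabla f(u^*)$.
\begin{enumerate}[label=(\arabic*)]
\item Every multiplier at $u^*$ vanishes a.e.\ on $\{\lambda_0^*=0\}$. In particular, $\lambda_0^*$ is strictly complementary if any multiplier is.
\item Let $A=\{u^*=u_a\}$ or $A=\{u^*=u_b\}$. Then
\[
\Per(A)^2\le\|g\|^2\,\big|A\cap\{\lambda_\infty^*=0\}\big| .
\]
In particular, $\lambda^*_\infty$ is not strictly complementary if $0<|A|<|\Omega|$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Let $y\in Z(g)$, and let $E=\{\lambda_0^*>0\}$ or $E=\{\lambda_0^*\ge0\}$. Since $\lambda_0^*=\rof(g)$, we have $-\Div z_0^*=g-\lambda_0^*\in\partial(\BVSN{\cdot})(\lambda_0^*)$. By Lemma \ref{lem:pairing},
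\[
-\int_E\Div y\dx\le\Per(E)=-\int_E\Div z_0^*\dx .
\]
With \eqref{eq:mass}, it follows that $\int_E\lambda[y]\dx\ge\int_E\lambda_0^*\dx=\|(\lambda[y])_+\|_1$. This is possible only if $\lambda[y]\ge0$ a.e.\ on $E$ and $\lambda[y]\le0$ a.e.\ outside of $E$. The two choices of $E$ together give $\lambda[y]=0$ a.e.\ on $\{\lambda_0^*=0\}$.

(2) Either $A=\{u^*\ge u_b\}$ or $\Omega\setminus A=\{u^*>u_a\}$. As $\lambda_\infty^*$ is a multiplier, Lemma \ref{lem:pairing}(3) applies to $z_\infty^*$ and $u^*$. Moreover, $\lambda_\infty^*=g$ a.e.\ on $\{\lambda_\infty^*\ne0\}$. Therefore
\[
\Per(A)=\Big|\int_Ag-\lambda_\infty^*\dx\Big|=\Big|\int_{A\cap\{\lambda^*_\infty=0\}}g\dx\Big|,
\]
and the Cauchy--Schwarz inequality gives the estimate. If $0<|A|<|\Omega|$, then $\Per(A)>0$ by \ref{A1}.
\end{proof}

Thus the rule $\epsilon_k=o(\rho_k^{-2})$ produces the multiplier of least norm and of largest support. In \cite[Section 5]{NW} the rule is $\epsilon_k=1/\rho_k$, for which the undiscretized scheme selects $\lambda_\infty^*$.

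\section{An explicit example}\label{sec5}

Let $\Omega=(-1,1)$, $-u_a=u_b=1$, and $f(u)=\frac12\|u-3\operatorname{sign}\|^2$. We claim that $u^*=\operatorname{sign}$ is the solution of \eqref{P}. Here $g=-\nabla f(u^*)=2\operatorname{sign}$, and $Z$ consists of all $z\in H_0^1(\Omega)$ with $|z|\le1$. Since $-(z',u^*)=2z(0)$ and $\BVSN{u^*}=2$, the function $\lambda[z]$ is a multiplier exactly if
\[
z(0)=1,\qquad z'\le2\ \text{ on }(-1,0),\qquad z'\ge-2\ \text{ on }(0,1).
\]
Such $z$ exist, so $u^*$ is stationary. By strong convexity, it is the solution and the only stationary point. Since $\nabla f$ is Lipschitz continuous, the compactness results quoted before Theorem \ref{thm:iterates} show that the iterates of the method of \cite{NW} converge to $u^*$ for all parameter sequences $\epsilon_k\searrow0$, $\rho_k\nearrow\infty$.

Every multiplier has integral $-1$ over $(-1,0)$ and integral $1$ over $(0,1)$, so the one of least norm is constant on both intervals. Every $z\in Z(g)$ satisfies $|z(x)|\ge(1-2|x|)_+$, and this lower bound belongs to $Z(g)$, so it maximizes $\Phi$. Consequently,
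\begin{align*}
z_0^*(x)&=1-|x|,&\lambda_0^*(x)&=\operatorname{sign}(x),\\
z^*_\infty(x)&=(1-2|x|)_+,&\lambda^*_\infty(x)&=2\operatorname{sign}(x)\,\chi_{\{|x|>1/2\}}(x).
\end{align*}
The upper bound is active on $(0,1)$. For $\epsilon_k=\rho_k^{-3}$, the multipliers $\lambda_k^b$ converge to $\chi_{(0,1)}$. For $\epsilon_k=\rho_k^{-1}$, they converge to $2\chi_{(1/2,1)}$, which vanishes on half of the active set. If the two rules are used alternately, with $\rho_k$ growing so fast that $\epsilon_k$ still decreases, then the controls converge, but the multipliers do not even converge weakly.

\end{document}
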